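\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Opt}{Opt}
\newcommand{\R}{\mathbb R}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bC}{\mathbf C}
\newcommand{\bD}{\mathbf D}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bU}{\mathbf U}
\newcommand{\bV}{\mathbf V}
\newcommand{\bW}{\mathbf W}
\newcommand{\bX}{\mathbf X}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\norm}[1]{\lVert#1\rVert}

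\title{The Price of Tightness in Data-Aware\\ Diagonal Frame Decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far a diagonal frame decomposition with two tight frames can be adapted to data. Let the operator have rank $R$ and let the frames have $R+m$ elements. For every operator, each basis obtained by rotating blocks of $b$ consecutive singular vectors is within relative Frobenius distance $O(b/m)$ of the frame of an exactly tight decomposition. The decomposition is explicit, and the order $b/m$ is sharp. Conversely, every such frame is close to a block basis once $b$ is large compared with $m$ times the logarithm of an inverse spectral gap. For distinct singular values and isotropic data, the largest possible compression gain over the singular value decomposition at fixed accuracy is of order $m$, up to a factor $\log R$. We also estimate the global optimum of the $\ell^1$ design problem in two cases. For one-dimensional spike deconvolution with power-law singular values it is $R\sqrt{R/m}$, up to logarithms, for $1\le m\le R$. For a random sparsifying basis and unclustered singular values, redundancy two is a sharp threshold: at any fixed smaller redundancy the singular value decomposition is optimal up to a constant, and at redundancy two the infimum equals its unconstrained value.
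\end{abstract}

\section{Introduction}

A \emph{diagonal frame decomposition} (DFD) of a matrix $\bA$ of rank $R$ consists of a frame $\bU$ for $\ker(\bA)^\perp$, a frame $\bV$ for the range of $\bA$, and a positive diagonal matrix $\bD$ with $\bA^\top\bV=\bU\bD$. It is \emph{tight} if both frames are tight. Ebner, Lorenz and Staudigl~\cite{ELS} proposed to search for a tight DFD in which a given data set $\bX$ has sparse coefficients $\bU^\top\bX$. This paper concerns what such a search can achieve.

\begin{problem}\label{prob}
Given $\bA$, $\bX$ and a frame size $K=R+m$, answer the following questions.
\begin{enumerate}
\item \textbf{Feasibility:} which frames $\bU$ occur in a tight DFD of $\bA$?
\item \textbf{Design:} how should the quasi-singular values $\bD$ be chosen?
\item \textbf{Sparsity:} how sparse can $\bU^\top\bX$ be made, as a function of the \emph{excess} $m$?
\end{enumerate}
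\end{problem}

DFDs are used in inverse problems because they reduce regularization to scalar filtering, as the singular value decomposition (SVD) does, while allowing systems that suit the signal~\cite{Donoho,CD,EFLSH}. Tightness of both frames competes with this freedom. For $m=0$ a tight DFD is an SVD. The method of~\cite{ELS} relies on the additional $m$ vectors to make room for the data. It fixes $K$ and $\bD$ in advance and has stationarity guarantees. The optimal choice of $\bD$ and the sparsity attainable with a given $K$ are left open there.

\subsection{Applications}

\paragraph{Application 1: Computing tight DFDs.}
Our construction gives the following procedure. Split the singular vectors into consecutive blocks, learn an orthonormal basis in each block without regard to the operator, and multiply by one explicit matrix. The output is exactly tight, whatever the learning step returns. That step is ordinary orthogonal dictionary learning in dimension $b$, see for example~\cite{BJS}. It is still nonconvex, but there is no lower-level problem to solve.

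\paragraph{Application 2: Choosing the frame size.}
Our lower bounds hold for all $\bD$ and all feasible frames. They therefore identify frame sizes for which no algorithm can find a sparse tight DFD. The value $K=2R$, which is used in the tomographic experiment of~\cite{ELS}, turns out to be critical when the sparsifying basis is unrelated to the operator.

\subsection{Main contributions}

Our main result is a two-sided description of the feasible frames. Call an orthonormal basis a \emph{$b$-block basis} if it arises by rotating each block of $b$ consecutive singular vectors. Theorem~\ref{thm:construct} shows that every $b$-block basis $\bB$ admits a tight DFD of excess $m$ with
\[
R^{-1/2}\norm{\bU-[\bB,0]}_F\le C\,b/m .
\]
The constant is absolute, and nothing is assumed about the singular values. Proposition~\ref{prop:sharp} shows that the order $b/m$ cannot be improved. In the other direction, Theorem~\ref{thm:converse} shows that every tight DFD of excess $m$ admits a $b$-block basis with
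\[
R^{-1/2}\norm{\bU-[\bB,0]}_F\le C\sqrt{(m/b)\log(2/g_m)} .
\]
Here $g_m>0$ is the smallest relative gap between squared singular values that are $m$ places apart. For power-law decay the logarithm is $O(\log(2R/m))$. Thus $m$ additional vectors buy the freedom to mix about $m$ neighbouring singular vectors, and on average little more.

This has two consequences for data whose covariance is bounded by a constant multiple of its mean eigenvalue. At fixed accuracy and small redundancy, an explicit step function $\bD$ is optimal up to the factor $\log(2/g_m)$ in the excess (Corollary~\ref{cor:design}). Moreover, for every operator with distinct singular values, the largest factor by which a tight DFD can reduce the number of significant SVD coefficients lies between $cm$ and $Cm\log R$ (Corollary~\ref{cor:gain}). The second statement needs no quantitative gap.

Frobenius approximation does not control the $\ell^1$ objective of~\cite{ELS}, so we treat that objective separately. For spike deconvolution with power-law singular values, we find its global optimum up to logarithms for all $1\le m\le R$ (Theorem~\ref{thm:deconv}). For a random sparsifying basis and unclustered singular values, we prove a sharp threshold at $K=2R$ (Theorem~\ref{thm:two}).

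\subsection{Related work}

The closest work is~\cite{ELS}. It uses the Fan--Pall theorem~\cite{FP} to decide which matrices $\bD$ are feasible. We are not aware of an earlier quantitative description of the feasible frames, or of bounds on the optimal sparsity in terms of $K$. Recombining singular vectors within spectral bands is a familiar way to obtain localized systems, as with mirror wavelets~\cite{KM} and needlets~\cite{KPPW}. In those constructions the system on the data side is in general not tight.

Several of our tools are classical. Lemma~\ref{lem:cauchy} is the inverse eigenvalue formula for arrowhead matrices, which goes back to L\"owner~\cite{Loewner} and is used in divide-and-conquer eigensolvers~\cite{GE}. What we add is a grouping of the eigenvalues that keeps the resulting matrices near the identity for every spectrum. Lemma~\ref{lem:cut} is a Frobenius version of the principle that matrices of small displacement rank have off-diagonal blocks of small numerical rank~\cite{BT}. Its logarithm also appears in Anderson's orthogonality catastrophe~\cite{GKM}. The counting argument for the threshold is a metric form of Valiant's argument that generic matrices are not sparse plus low rank~\cite{Valiant}.

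\section{Preliminaries}

We write $\norm{\cdot}_2$ and $\norm{\cdot}_F$ for the spectral and Frobenius norms, and $\norm{\cdot}_1$ for the sum of the absolute values of the entries. The constants $c,C>0$ are absolute unless stated otherwise. We assume $R\ge2$.

\subsection{Tight DFDs in singular coordinates}

Let $\bA=\bQ\Sigma\bW^\top$ be a reduced SVD. Put $\Lambda=\Sigma^2=\diag(\lambda_1,\dots,\lambda_R)$, where $\lambda_i=\sigma_i^2$ is nonincreasing. As in~\cite[Section~3]{ELS}, we normalize both frames to be Parseval and replace $\bU$ and $\bX$ by $\bW^\top\bU$ and $\bW^\top\bX$. The second frame is then $\Sigma^{-1}\bU\bD$. A \emph{tight DFD of excess $m$} is therefore a matrix $\bU\in\R^{R\times(R+m)}$ together with a positive diagonal matrix $\bD$ such that
\begin{equation}\label{eq:dfd}
\bU\bU^\top=\Id_R,\qquad \bU\bD^2\bU^\top=\Lambda .
\end{equation}
The rows of $\bU$ have norm one, and its columns have norm at most one. Zero columns are allowed, so the excess can always be increased. We write $\mu_k=d_k^2$ for the diagonal entries of $\bD^2$. If they are nonincreasing, Cauchy interlacing gives
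\begin{equation}\label{eq:interlace}
\mu_i\ge\lambda_i\ge\mu_{i+m}\qquad(1\le i\le R).
\end{equation}

\subsection{Block bases and measures of sparsity}

For $1\le b\le R$ let $n=\lceil R/b\rceil$, and define
\[
J_j=\{(j-1)b+1,\dots,\min(jb,R)\},\qquad
t_j=\min_{i\in J_j}\lambda_i,\qquad
I_j=\bigl[t_j,\max_{i\in J_j}\lambda_i\bigr]
\]
for $1\le j\le n$. The intervals $I_j$ have disjoint interiors. A \emph{$b$-block frame} is a matrix $\bB=\bB_1\oplus\dots\oplus\bB_n$ in which $\bB_j$ is a Parseval frame for $\R^{J_j}$. It is a \emph{$b$-block basis} if all $\bB_j$ are square.

For nonzero data $\bX\in\R^{R\times S}$, the relative $s$-term error of a frame is
\[
e_s(\bU)=\min\bigl\{\norm{\bU^\top\bX-Z}_F:\ Z\text{ has at most $s$ nonzero entries}\bigr\}\big/\norm{\bX}_F .
\]
The SVD has error $e_s(\Id)$. We measure the anisotropy of the data by
\[
\Gamma=R\,\norm{\bX}_2^2/\norm{\bX}_F^2\in[1,R].
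\]
Isotropic data have $\Gamma=1$. The triangle inequality gives
\begin{equation}\label{eq:lip}
|e_s(\bU)-e_s(\bU')|\le\frac{\norm{(\bU-\bU')^\top\bX}_F}{\norm{\bX}_F}\le\sqrt{\Gamma/R}\,\norm{\bU-\bU'}_F .
\end{equation}
The optimal value of the design problem in~\cite{ELS} is
\[
\Opt(m)=\inf\bigl\{\norm{\bU^\top\bX}_1:\ (\bU,\bD)\text{ is a tight DFD of excess }m\bigr\}.
\]
Finally, $\bC_r$ is the orthogonal $r\times r$ cosine matrix with entries $\sqrt{2/r}\cos\bigl(\pi(i-\frac12)(k-\frac12)/r\bigr)$.

\section{From block bases to tight DFDs}

Frame vectors with a common quasi-singular value can be rotated freely. We therefore look for a tight DFD close to the SVD whose quasi-singular values are constant on each block. One additional vector can move one eigenvalue in each of many blocks at once. The singular vectors change little if those blocks are well separated.

\subsection{One additional vector}

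For intervals $I,I'$ with disjoint interiors, put
\[
\kappa(I,I')=\int_I\int_{I'}\frac{dy\,dx}{(x-y)^2}\in[0,\infty].
\]

\begin{lemma}\label{lem:cauchy}
Let $\omega=t_0>x_1>t_1>x_2>\dots>x_r>t_r>0$. There is a matrix $(\Omega_{jl})$, with $1\le j\le r$ and $0\le l\le r$, such that
\[
\Omega\Omega^\top=\Id_r,\qquad \Omega\diag(t_0,\dots,t_r)\Omega^\top=\diag(x_1,\dots,x_r).
\]
For $l\ge1$ its entries are
\begin{equation}\label{eq:entries}
\Omega_{jl}=\frac{\sqrt{(x_j-t_j)(x_l-t_l)}}{x_j-t_l}\sqrt{\frac{\omega-x_j}{\omega-t_l}\,\alpha_j\beta_l},\qquad
\alpha_j=\prod_{i\ne j}\frac{x_j-t_i}{x_j-x_i},\quad
\beta_l=\prod_{i\ne l}\frac{t_l-x_i}{t_l-t_i},
\end{equation}
where $i$ runs through $1,\dots,r$. The column $l=0$ tends to zero as $\omega\to\infty$. Moreover, $\Omega_{jj}>0$ and
\begin{equation}\label{eq:diagonal}
-\log\Omega_{jj}^2=\log\frac{\omega-t_j}{\omega-x_j}+\sum_{i\ne j}\kappa\bigl([t_j,x_j],[t_i,x_i]\bigr).
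\end{equation}
\end{lemma}

\begin{proof}
Consider the partial fraction expansion
\[
F(x)=\frac{\prod_{j=1}^r(x-x_j)}{\prod_{l=0}^r(x-t_l)}=\sum_{l=0}^r\frac{z_l^2}{x-t_l}.
\]
The residues are positive. Indeed, $z_l^2=\beta_l(x_l-t_l)/(\omega-t_l)$ for $l\ge1$, and $z_0^2=\prod_{i\ge1}(\omega-x_i)/(\omega-t_i)<1$. Put
\[
c_j^2=-1/F'(x_j)=(\omega-x_j)(x_j-t_j)\alpha_j,\qquad \Omega_{jl}=\frac{c_jz_l}{x_j-t_l},
\]
with $c_j,z_l>0$. This gives \eqref{eq:entries} and $\Omega_{j0}=O(\omega^{-1/2})$.

Row $j$ has squared norm $-c_j^2F'(x_j)=1$. The inner product of distinct rows $i,j$ is $-c_ic_j(F(x_i)-F(x_j))/(x_i-x_j)=0$. Writing $t_l=x_j-(x_j-t_l)$, we obtain
\[
\sum_lt_l\Omega_{il}\Omega_{jl}=x_j\delta_{ij}-c_ic_jF(x_i)=x_j\delta_{ij}.
\]
Finally, \eqref{eq:diagonal} follows from \eqref{eq:entries} and the identity
\[
\kappa\bigl([t_j,x_j],[t_i,x_i]\bigr)=\log\frac{(x_j-x_i)(t_j-t_i)}{(x_j-t_i)(t_j-x_i)}.\qedhere
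\]
\end{proof}

\subsection{Grouping the blocks}

Call a colouring of closed intervals \emph{admissible} if any two intervals of positive length with the same colour are disjoint. We write $j\sim l$ if $j\ne l$ and $I_j,I_l$ have the same colour. The next bound does not depend on the lengths of the intervals. This is why our construction needs no spectral assumption.

\begin{lemma}\label{lem:colour}
For every integer $p\ge1$, any $n$ compact intervals with disjoint interiors have an admissible colouring with $3p$ colours such that
\[
\sum_j\sum_{l\sim j}\kappa(I_j,I_l)\le 4n/p^2 .
\]
\end{lemma}

\begin{proof}
Intervals of length zero contribute nothing and may have any colour. Colour the others in order of nonincreasing length. When $I$ is reached, forbid the colours of the $p$ nearest earlier intervals on each side, or of all of them on a side that has fewer. This ensures admissibility. Every other earlier interval has distance at least $p|I|$ from $I$. The sum of $\kappa(I,I')$ over these intervals is therefore at most
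\[
2|I|\int_{p|I|}^\infty y^{-2}\,dy=2/p.
\]
At least $p$ colours are not forbidden, and one of them contributes at most $2/p^2$. Give $I$ that colour. Each pair occurs twice in the double sum.
\end{proof}

\subsection{The construction}\label{sec:construction}

Fix $\omega>\lambda_1$ and an admissible colouring of $I_1,\dots,I_n$ with $q$ colours. We build a matrix $\Omega\in\R^{R\times(R+qb)}$ in three steps.
\begin{enumerate}
\item For each colour and each position $a\in\{1,\dots,b\}$, form a \emph{chain}. It consists of the indices $i=(j-1)b+a\in J_j$ for which $I_j$ has that colour and $\lambda_i>t_j$. Reserve one of the last $qb$ columns for this chain.
\item Apply Lemma~\ref{lem:cauchy} to the numbers $x_j=\lambda_{(j-1)b+a}$ and $t_j$ along each nonempty chain. They interlace strictly by admissibility. Put the resulting matrix into the rows and columns of the chain, using the reserved column for $\omega$.
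\item Set $\Omega_{ii}=1$ if $i$ belongs to no chain. All remaining entries are zero.
\end{enumerate}
Different chains use different rows and columns. Hence $\Omega\Omega^\top=\Id_R$ and $\Omega T\Omega^\top=\Lambda$, where
\[
T=t_1\Id_{J_1}\oplus\dots\oplus t_n\Id_{J_n}\oplus\,\omega\Id_{qb}.
\]
For a $b$-block frame $\bB$, define
\begin{equation}\label{eq:UD}
\bU=\Omega\,(\bB\oplus\Id_{qb}),\qquad
d_k=\begin{cases}
\min_{i\in J_j}\sigma_i&\text{on the columns of }\bB_j,\\
\sqrt\omega&\text{on the last $qb$ columns.}
\end{cases}
\end{equation}
Since $(\bB\oplus\Id)\bD^2(\bB\oplus\Id)^\top=T$, this pair satisfies \eqref{eq:dfd} exactly.

\begin{theorem}\label{thm:construct}
Let the positive singular values be arbitrary. Let $1\le b\le R$ and $p\ge1$ be integers, and put $\omega=(1+p^2)\lambda_1$.
\begin{enumerate}[label=(\roman*)]
\item There is a matrix $\Omega$ with $3pb$ additional columns such that, for every $b$-block frame $\bB$, the pair \eqref{eq:UD} is a tight DFD and
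\[
\norm{\bU-[\bB,0]}_F\le 3\sqrt R/p .
\]
\item For every data set $\bX$, there is a matrix $\Omega$ with $3pb(1+\lceil\log_2n\rceil)$ additional columns such that, for every $b$-block frame $\bB$, the pair \eqref{eq:UD} is a tight DFD and
\[
\norm{(\bU-[\bB,0])^\top\bX}_F\le4\norm{\bX}_F/p .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Put $E=\Omega-[\Id_R,0]$. Then $(\bU-[\bB,0])^\top=(\bB\oplus\Id)^\top E^\top$, and $(\bB\oplus\Id)^\top$ is an isometry. It thus suffices to estimate $E$. For $i\in J_j$, row $i$ of $E$ satisfies
\begin{equation}\label{eq:row}
\norm{E_i}^2=2(1-\Omega_{ii})\le-\log\Omega_{ii}^2\le p^{-2}+\sum_{l\sim j}\kappa(I_j,I_l).
\end{equation}
Here we used \eqref{eq:diagonal} and $\omega/(\omega-\lambda_1)=1+p^{-2}$. With the colouring of Lemma~\ref{lem:colour}, summation gives $\norm E_F^2\le(R+4nb)/p^2\le9R/p^2$. This proves (i).

For (ii), assume $\norm\bX_F=1$, and let $\rho_j$ be the squared Frobenius norm of the rows of $\bX$ in $J_j$. Sort the blocks into the classes $2^{-\nu-1}<\rho_j\le2^{-\nu}$ with $0\le\nu<\lceil\log_2n\rceil$, and one remaining class, in which $\rho_j\le1/n$. Apply Lemma~\ref{lem:colour} to each class with its own $3p$ colours. If class $\nu$ has $n_\nu$ blocks and largest weight $\rho_\nu^*$, then $\sum_\nu n_\nu\rho_\nu^*\le2+1$. By \eqref{eq:row},
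\[
\sum_i\norm{E_i}^2\norm{\bX_i}^2\le p^{-2}+4p^{-2}\sum_\nu n_\nu\rho_\nu^*\le13/p^2,
\]
where $\bX_i$ is row $i$ of $\bX$. The left-hand side is the mean of $\norm{E^\top\Xi\bX}_F^2$ over all diagonal sign matrices $\Xi$. Choose $\Xi$ for which this quantity is at most its mean, and replace $\Omega$ by $\Xi\Omega(\Xi\oplus\Id)$. The identities $\Omega\Omega^\top=\Id$ and $\Omega T\Omega^\top=\Lambda$ are preserved, and the bound follows.
\end{proof}

\section{From tight DFDs to block bases}

We now show that the construction captures essentially all of the available freedom. In this section $(\bU,\bD)$ is an arbitrary tight DFD of excess $m\ge1$. The \emph{mass} of a set of index pairs $(i,k)$ is the sum of $U_{ik}^2$ over that set.

\subsection{A rank bound}

\begin{lemma}\label{lem:rank}
Let $f$ be a complex fractional linear function with $|f|\le1$ on $[0,\infty)$. Then $f(\Lambda)-\bU f(\bD^2)\bU^\top$ has rank at most $m$, and
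\begin{equation}\label{eq:moebius}
\sum_{i,k}U_{ik}^2\,|f(\lambda_i)-f(\mu_k)|^2\le4m .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:dfd}, $\Lambda\bU-\bU\bD^2=\bU\bD^2(\bU^\top\bU-\Id)$. The last factor has rank $m$. A fractional linear function satisfies $f(x)-f(y)=(x-y)\psi(x)\psi(y)$ for a suitable $\psi$. Hence
\[
\Delta=f(\Lambda)\bU-\bU f(\bD^2)=\psi(\Lambda)(\Lambda\bU-\bU\bD^2)\psi(\bD^2)
\]
has rank at most $m$. So does $\Delta\bU^\top$, which is the first claim. Since $\norm\Delta_2\le2$, we have $\norm\Delta_F^2\le4m$.
\end{proof}

\begin{lemma}\label{lem:cut}
Let $\tau\in\R$ and $0<h_0\le h_1$. Consider the pairs $(i,k)$ for which $\lambda_i$ and $\mu_k$ lie on opposite sides of $\tau$, at distances $r\le r'$ from $\tau$ in some order, with $r\le h_1$ and $r'\ge h_0$. Their mass is at most $40m\log_2(4h_1/h_0)$.
\end{lemma}

\begin{proof}
Let $f_h(x)=h/(x-\tau+\ii h)$. For a given pair, choose the smallest $h\in\{h_0,2h_0,4h_0,\dots\}$ with $h\ge r$. Then $h\le2r'$ and $h\le2h_1$, so
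\[
|f_h(\lambda_i)-f_h(\mu_k)|^2=\frac{h^2}{r^2+h^2}\cdot\frac{(r+r')^2}{r'^2+h^2}\ge\frac1{10}.
\]
At most $\log_2(4h_1/h_0)$ values of $h$ occur. Apply \eqref{eq:moebius} to each.
\end{proof}

\subsection{The structure of feasible frames}

For $1\le m<R$, define the relative gap
\[
g_m=\min_{1\le j\le R-m}\bigl(1-\lambda_{j+m}/\lambda_j\bigr).
\]
If $\sigma_i=i^{-\eta}$ with $\eta>0$, then $g_m\ge c_\eta m/R$. Repeated singular values are allowed. For example, the squared singular values of the Radon transform on the disk are proportional to $1/\nu$ with multiplicity $\nu$~\cite{Natterer}. After truncation at a given $\nu$, this gives $g_m\ge m/(4R)$ for $m\ge\sqrt{2R}$.

\begin{theorem}\label{thm:converse}
Let $(\bU,\bD)$ be a tight DFD of excess $1\le m\le R$, ordered so that $d_k$ is nonincreasing.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $m<R$ and $g_m>0$. For each $1\le b\le R$ there is a $b$-block basis $\bB$ such that the rows of $\bU-[\bB,0]$ in any one block have squared Frobenius norm at most $Cm\log(2/g_m)$. In particular,
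\[
\norm{\bU-[\bB,0]}_F^2\le C\,\frac mb\,R\log\frac2{g_m}.
\]
\item Suppose only that the singular values are distinct. For each integer $b\ge2$, one can set entries of $\bU$ to zero so that the resulting matrix $\bU'$ has at most $b$ nonzero entries in each column, $\norm{\bU'}_2\le1$, and
\[
\norm{\bU-\bU'}_F^2\le160\,\frac mb\,R\log_2(96R).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), fix $1\le j\le R$. We bound the mass that crosses the cut after index $j$.

Among the pairs with $i\le j<k$, those with $i>j-m$ or $k<j+m$ have mass at most $2m$. By \eqref{eq:interlace}, the others satisfy $\lambda_i\ge\lambda_{j-m}$ and $\mu_k\le\lambda_j$. If there are such pairs, apply Lemma~\ref{lem:cut} with
\[
\tau=(\lambda_{j-m}+\lambda_j)/2,\qquad h_0=g_m\lambda_{j-m}/2,\qquad h_1=\lambda_{j-m}.
\]
The condition $r\le h_1$ holds because $0<\mu_k<\tau$. These pairs have mass at most $40m\log_2(8/g_m)$.

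Among the pairs with $k\le j<i$, those with $i<j+m$ have mass at most $m$. The others satisfy $\mu_k\ge\lambda_j$ and $\lambda_i\le\lambda_{j+m}$, and Lemma~\ref{lem:cut} applies in the same way.

Let $J$ be a block, and let $\ell_J$ be the mass in the rows $J$ outside the columns $J$. The two cuts that bound $J$ give $\ell_J\le Cm\log(2/g_m)$. The square submatrix $\bU_{JJ}$ has singular values $s_\nu\in[0,1]$ with $\sum_\nu(1-s_\nu^2)=\ell_J$. An orthogonal polar factor $\bB_J$ of this submatrix satisfies
\[
\norm{\bU_{JJ}-\bB_J}_F^2=\sum_\nu(1-s_\nu)^2\le\ell_J .
\]
With $\bB=\bigoplus_J\bB_J$, the rows $J$ contribute at most $2\ell_J$. This proves (i).

For (ii), we adapt the cuts to the spectrum. Let $\mathcal S$ be the set of all $\lambda_i$ and $\mu_k$. It has at most $3R$ points, all in $(0,\mu_1]$. Start from the interval $[-\mu_1,2\mu_1]$. Whenever an interval $I$ contains at least two of the $\lambda_i$, split it at a point of its middle third whose distance from $\mathcal S$ is at least $|I|/(24R)$. Such a point exists because $\mathcal S$ cuts the middle third into at most $4R$ pieces. Since the $\lambda_i$ are distinct, we obtain a finite binary tree.

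Both endpoints of every node $I$ have distance at least $|I|/(24R)$ from $\mathcal S$. Apply Lemma~\ref{lem:cut} at each endpoint with $h_0=|I|/(24R)$ and $h_1=|I|$. The pairs for which exactly one of $\lambda_i,\mu_k$ lies in $I$ have mass at most $80m\log_2(96R)$.

Now repeatedly select a minimal node that contains more than $b/2$ unassigned values $\lambda_i$. It is not a leaf, so it contains at most $b$ of them. Assign all unassigned rows and columns whose values lie in this node to a new group. When no such node remains, the remaining rows and columns form a last group. At most $2R/b$ nodes are selected, and every group has at most $b$ rows.

Let $\bU'$ keep the entries whose row and column belong to the same group. Every deleted pair is separated by a selected node, which gives the Frobenius bound. Up to permutations, $\bU'$ is a direct sum of submatrices of $\bU$. Hence $\norm{\bU'}_2\le1$.
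\end{proof}

The rank bound also shows that Theorem~\ref{thm:construct}(i) has the correct order.

\begin{proposition}\label{prop:sharp}
Let $\lambda_i=R+1-i$, let $b$ be even, and let $b\le m\le R/5$. There is a $b$-block basis $\bB$ such that every tight DFD of excess $m$, with its columns in any order, satisfies
\[
\norm{\bU-[\bB,0]}_F\ge c\,(b/m)\sqrt R .
\]
\end{proposition}

\begin{proof}
In each full block, let $\bB$ rotate the coordinates at positions $a$ and $a+b/2$ by $45$ degrees, for $1\le a\le b/2$. We can choose at least $R/(10m)$ disjoint windows $J$ of consecutive full blocks with $4m\le|J|\le5m$.

For such a window, take $f(x)=m/(x-\tau+\ii m)$ with $\tau\in\{\lambda_i:i\in J\}$. The two values of $f$ on each rotated pair differ by at least $b/(52m)$. Consequently,
\[
\bB_{JJ}^\top f(\Lambda)_{JJ}\bB_{JJ}-f(\bD^2)_{JJ}
\]
is a direct sum of at least $2m$ matrices of size two, each with an off-diagonal entry of modulus at least $b/(104m)$. Its Frobenius distance from the matrices of rank at most $m$ is at least $\sqrt m\,b/(104m)$. By Lemma~\ref{lem:rank}, this distance is at most twice the Frobenius norm of the rows $J$ of $\bU-[\bB,0]$. Square and sum over the windows.
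\end{proof}

\subsection{The trade-off between excess and sparsity}

Let $\mathcal E_s(m)$ be the infimum of $e_s(\bU)$ over all tight DFDs of excess $m$, with $\bD$ free. Let $\mathcal B_s(b)$ be the minimum of $e_s(\bB)$ over all $b$-block bases.

\begin{corollary}\label{cor:design}
For every operator, every data set, $m\ge1$ and $1\le b\le R$,
\[
\mathcal E_s(m)\le\mathcal B_s(b)+C\min\bigl\{\sqrt\Gamma,\log(2R/b)\bigr\}\,\frac bm .
\]
If $m<R$ and $g_m>0$, then also
\[
\mathcal B_s(b)\le\mathcal E_s(m)+C\sqrt{\Gamma\,\frac mb\log\frac2{g_m}} .
\]
In the latter case, let $0<\theta<1$, and suppose that $b=\lceil C\Gamma\theta^{-2}m\log(2/g_m)\rceil$ is at most $R$. Then \eqref{eq:UD}, applied to an optimal $b$-block basis, attains the error $\mathcal E_s(m)+\theta$ with excess $O(\Gamma^{3/2}\theta^{-3}m\log(2/g_m))$.
\end{corollary}

\begin{proof}
For the first bound, use \eqref{eq:lip} and either part of Theorem~\ref{thm:construct}, with the largest $p$ allowed by the excess. If no $p\ge1$ is allowed, the bound follows from $e_s\le1$. The second bound follows from \eqref{eq:lip} and Theorem~\ref{thm:converse}(i). For the last claim, the choice of $b$ gives $\mathcal B_s(b)\le\mathcal E_s(m)+\theta/2$. Take $p=\lceil6\sqrt\Gamma/\theta\rceil$ in Theorem~\ref{thm:construct}(i).
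\end{proof}

The next corollary compares tight DFDs with the SVD and involves no gap parameter.

\begin{corollary}\label{cor:gain}
Let $0<\theta<1$ and $1\le m\le R$.
\begin{enumerate}[label=(\roman*)]
\item If the singular values are distinct, every tight DFD of excess $m$ satisfies
\[
e_{bs}(\Id)\le e_s(\bU)+\theta\qquad\text{for all $s$ and all integers }b\ge C\Gamma\theta^{-2}m\log R .
\]
\item If $m\ge12/\theta$, then for every operator there are isotropic data and a tight DFD of excess $m$ such that $e_R(\bU)\le\theta$, whereas $e_s(\Id)\ge1/2$ for all $s\le c\theta mR$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), let $Z$ attain $e_s(\bU)$, and take $\bU'$ from Theorem~\ref{thm:converse}(ii). The matrix $\bU'Z$ has at most $bs$ nonzero entries. Since $\bX=\bU\bU^\top\bX$,
\[
\norm{\bX-\bU'Z}_F\le\norm{\bU-\bU'}_F\norm\bX_2+\norm{\bU^\top\bX-Z}_F .
\]
The first term is at most $\theta\norm\bX_F$ by the choice of $b$.

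For (ii), put $p=\lceil3/\theta\rceil$ and $b=\lfloor m/(3p)\rfloor\ge\theta m/24$. Take $\bX=\bB=\bigoplus_j\bC_{|J_j|}$. Then $e_R(\bB)=0$, and Theorem~\ref{thm:construct}(i) gives $e_R(\bU)\le\theta$. The full blocks of $\bX$ have total squared norm at least $R/2$, and their squared entries are at most $2/b$. Keeping at most $Rb/8$ entries leaves a squared error of at least $R/4$.
\end{proof}

\section{The $\ell^1$ design problem}

In this section the data are the elements of an orthonormal basis, so $\bX$ is an orthogonal matrix. Every Parseval frame then has $\norm{\bU^\top\bX}_1\ge R$, with equality for $\bU=\bX$. The SVD has objective value at most $R^{3/2}$. We locate $\Opt(m)$ between these bounds in two cases.

\subsection{Spike deconvolution}

Let $\bW=\bC_R$. These cosines diagonalize symmetric convolutions with an even reflection at one boundary and an odd reflection at the other. The data are the $R$ unit spikes, so $\bX=\bW^\top$ in singular coordinates.

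\begin{theorem}\label{thm:deconv}
Let $\sigma_i=i^{-\eta}$ with $\eta>0$. For $1\le m\le R$,
\[
\frac{c}{\sqrt{\log R}}\;R\sqrt{\frac Rm}\ \le\ \Opt(m)\ \le\ C_\eta(\log R)^{3/2}\,R\sqrt{\frac Rm}.
\]
The lower bound holds for any distinct singular values.
\end{theorem}

\begin{proof}
The objective is $\norm{\bW\bU}_1$. For the lower bound, apply Theorem~\ref{thm:converse}(ii) with $b=\lceil320m\log_2(96R)\rceil$. Then
\[
\langle\bW\bU,\bW\bU'\rangle=\norm{\bU'}_F^2\ge R/2 .
\]
Each column of $\bU'$ has norm at most one and at most $b$ nonzero entries. The entries of $\bW\bU'$ are thus at most $\sqrt{2b/R}$ in modulus, which gives the lower bound.

For the upper bound, constants may depend on $\eta$. Let $q_0=\lceil\log R\rceil+1$ and $b=\lfloor m/(q_0+1)\rfloor$. If $b=0$, the SVD satisfies the bound. Otherwise, give the first block its own colour and colour the others by $j$ modulo $q_0$. Use the construction of Section~\ref{sec:construction} with $\bB_j=\bC_{|J_j|}$. Since $\Opt(m)$ is an infimum, we may let $\omega\to\infty$. The additional columns then vanish, and the factor $(\omega-x_j)/(\omega-t_l)$ in \eqref{eq:entries} becomes one.

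For $i\sim j$, put $\delta_{ij}=|I_i|/\dist(I_i,I_j)$. We have $b^{2\eta}I_j\subset[j^{-2\eta},(j-1)^{-2\eta}]$ for $j\ge2$. Therefore $|I_j|\le Cb^{-2\eta}j^{-2\eta-1}$, and $\dist(I_i,I_j)\ge c(bi)^{-2\eta}(j-i)/j$ for $2\le i\le j-2$. It follows that
\begin{equation}\label{eq:delta}
\delta_{ij}\le C\Bigl(\frac1i+\frac1{|i-j|}\Bigr),\qquad
\sum_{i\sim j}\delta_{ij}\le C\Bigl(1+\frac{\log R}{q_0}\Bigr)\le C .
\end{equation}

For a function $v$ of the position $a\in\{1,\dots,b\}$, let $\norm v_V$ be its maximum modulus plus its total variation. This norm is submultiplicative. Each $x_j=\lambda_{(j-1)b+a}$ is monotone in $a$, where we set $x_n=t_n$ at missing positions of the last block.

For blocks $j,l$ of the same colour, let $\Omega_{jl}(a)$ be the entry of $\Omega$ that joins their positions $a$. It is given by \eqref{eq:entries}, with products over that colour and with the first fraction read as $1$ if $j=l$. The formula remains correct when some $x_i=t_i$, and we use it for all $1\le a\le b$. Now
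\[
\log\alpha_j=\sum_{i\sim j}\int_{I_i}\frac{\mathbf 1_{\{y\le x_i\}}}{x_j-y}\,dy,\qquad
\log\beta_j=-\sum_{i\sim j}\int_{I_i}\frac{\mathbf 1_{\{y\le x_i\}}}{t_j-y}\,dy .
\]
Each integrand is a product of two monotone functions of $a$, and its $V$-norm is at most $4/\dist(I_i,I_j)$. By \eqref{eq:delta} and the exponential series, $\sqrt{\alpha_j}$ and $\sqrt{\beta_j}$ have $V$-norm at most $C$. The other factors in \eqref{eq:entries} are monotone. Hence
\[
\norm{\Omega_{jj}}_V\le C,\qquad
\norm{\Omega_{jl}}_V\le C\sqrt{\delta_{jl}\delta_{lj}}\le C(\delta_{jl}+\delta_{lj})\quad(j\sim l).
\]
By \eqref{eq:delta}, the sum of all these norms is at most $Cn$.

Let $b_l=|J_l|$. At the point $y\in\{1,\dots,R\}$, block $j$ contributes
\[
\sum_{a\le\min(b_j,b_l)}W_{y,(j-1)b+a}\;\Omega_{jl}(a)\;(\bC_{b_l})_{a\nu}
\]
to the column of $\bW\bU$ at position $\nu$ of block $l$. Expand the two cosines into exponentials. This gives four sums of the form $\sum_a\Omega_{jl}(a)e^{\ii a\phi(y)}$, with coefficients of modulus at most $(b_lR)^{-1/2}$. In each of them, $\phi(y)$ is an arithmetic progression with step $\pm\pi/R$. Summation by parts bounds each sum by
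\[
C\norm{\Omega_{jl}}_V\min\bigl\{b,\ 1/\dist(\phi(y),2\pi\mathbb Z)\bigr\}.
\]
The sum of this minimum over $y$ is at most $CR\log R$. Summing also over $\nu$, $j$ and $l$, we find
\[
\norm{\bW\bU}_1\le Cn\sqrt{bR}\,\log R\le CR\sqrt{R/b}\,\log R .
\]
Since $b\ge cm/\log R$, the upper bound follows.
\end{proof}

For this operator, any fixed redundancy above one brings the objective within a polylogarithmic factor of its unconstrained value. The reason is that spikes remain fairly localized after restriction to a frequency band.

\subsection{The threshold at redundancy two}

The answer is different when the sparsifying basis is unrelated to the singular vectors. We begin with an upper bound that holds for every operator.

\begin{proposition}\label{prop:insert}
Let $1\le m\le R$, and let $\bX_1\in\R^{R\times m}$ have orthonormal columns. There is an orthogonal matrix $[\bX_1,Y]$ such that $[\bX_1,Y,0]$ is a limit of frames of tight DFDs of excess $m$.
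\end{proposition}

\begin{proof}
Fix $0<t<\lambda_R$. For $\rho>0$, put
\[
M_\rho=[\Id_R,-\bX_1/\rho],\qquad H_\rho=t\Id_{R+m}+M_\rho^\top(\Lambda-t\Id_R)M_\rho .
\]
The matrix $H_\rho$ is positive definite, and its upper left block is $\Lambda$. If $H_\rho=O\bD^2O^\top$ with $O$ orthogonal, the first $R$ rows of $O$ therefore satisfy \eqref{eq:dfd}.

The columns of $(1+\rho^2)^{-1/2}\binom{\bX_1}{\rho\Id_m}$ are orthonormal eigenvectors for the eigenvalue $t$. Put them first in $O$, and put eigenvectors for the $m$ largest eigenvalues last. As $\rho\to0$, the matrix $\rho^2H_\rho$ tends to $0\oplus\bX_1^\top(\Lambda-t\Id)\bX_1$, whose second block is positive definite. Thus the first $R$ coordinates of the last $m$ eigenvectors tend to zero. Along a subsequence, the frames converge to a Parseval frame $[\bX_1,Y,0]$, and the square matrix $[\bX_1,Y]$ is orthogonal.
\end{proof}

\begin{remark}
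For $m=1$, the proposition makes any single data vector arbitrarily close to $1$-sparse. A dependence on $\Gamma$ is therefore necessary in Corollary~\ref{cor:gain}(i).
\end{remark}

For the lower bound we need three covering estimates. The first is Maurey's lemma~\cite{Pisier}, and the others follow from Szarek's entropy bounds~\cite{Szarek}.
\begin{enumerate}[label=(C\arabic*)]
\item For each integer $s\ge1$, the $\ell^1$ ball of radius $\rho$ in $\R^N$ is covered by $\binom{2N+s}{s}$ Euclidean balls of radius $\rho/\sqrt s$.
\item For $0<\theta<1$, the orthogonal projections of rank $m$ on $\R^R$ have a $\theta$-net in the spectral norm with at most $(C/\theta)^{m(R-m)}$ elements.
\item A Frobenius ball of radius $r\sqrt R$ has Haar probability at most $(Cr)^{R(R-1)/2}$ in $O(R)$.
\end{enumerate}

Let $\eps,\gamma\in(0,1)$. We call the singular values \emph{$(\eps,\gamma)$-unclustered} if, for some $t>0$, the function $f(x)=t/(x+t)$ satisfies
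\begin{equation}\label{eq:unclustered}
\#\bigl\{(i,j):|f(\lambda_i)-f(\lambda_j)|\le\gamma\bigr\}\le\eps^2R^2/8 .
\end{equation}
For $\sigma_i=i^{-\eta}$ and $t=\lambda_R$, the value $f(\lambda_i)$ is a fixed continuous, strictly increasing function of $i/R\in[0,1]$. For a small $\gamma=\gamma(\eps,\eta)$, every pair in \eqref{eq:unclustered} thus has $|i-j|\le\eps^2R/32$. The condition then holds for all $R\ge16/\eps^2$.

\begin{theorem}\label{thm:two}
\begin{enumerate}[label=(\roman*)]
\item For every operator, every orthogonal $\bX$ and $1\le m\le R$,
\[
\Opt(m)\le m+(R-m)^{3/2}.
\]
In particular, $\Opt(R)=R$.
\item Let the singular values be $(\eps,\gamma)$-unclustered, let $R\ge24/\eps^2$, and let $\bX$ be Haar distributed on $O(R)$. With probability at least $1-e^{-R^2}$,
\[
\Opt(m)\ge c(\eps,\gamma)\,R^{3/2}\qquad\text{for all }m\le(1-\eps)R .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
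For (i), write $\bX=[\bX_1,\bX_2]$ and apply Proposition~\ref{prop:insert}. The limiting objective is $m+\norm{Y^\top\bX_2}_1$, and $Y^\top\bX_2$ is orthogonal of size $R-m$.

For (ii), it suffices to take $m=\lfloor(1-\eps)R\rfloor$. Put $k=R-m\ge\eps R$ and $F=f(\Lambda)$. Fix $0<\theta<1$, and call $\bX$ \emph{exceptional} if $\Opt(m)<\theta R^{3/2}$. For such an $\bX$, choose a tight DFD with objective below this value, and put $Y=\bX^\top\bU$. Lemma~\ref{lem:rank} gives
\begin{equation}\label{eq:rigid}
\bX^\top F\bX=Y\Phi Y^\top+L .
\end{equation}
Here $\norm Y_2=1$ and $\norm Y_1\le\theta R^{3/2}$. The matrix $\Phi=f(\bD^2)$ is diagonal with entries in $[0,1]$. The matrix $L$ is symmetric, has rank at most $m$, and satisfies $\norm L_2\le1$.

We discretize these three matrices. By (C1) with $N\le2R^2$ and $s=R^2$, the possible $Y$ are covered by $2^{5R^2}$ Frobenius balls of radius $\theta\sqrt R$. This number does not depend on $\theta$. The possible $\Phi$ are covered by $(2/\theta)^{2R}$ spectral balls of radius $\theta$. For $L$, apply (C2) to an $m$-dimensional space containing its range, and the volume bound to the symmetric matrices on that space. This gives $(C/\theta)^{\nu}$ spectral balls of radius $\theta$, where
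\[
\nu=m(R-m)+\frac{m(m+1)}2\le\frac{R^2-k^2+R}2 .
\]
By \eqref{eq:rigid}, the exceptional matrices fall into at most $C^{R^2}\theta^{-\nu-2R}$ classes, such that any two members $\bX,\bX_0$ of a class satisfy
\[
\norm{FZ-ZF}_F=\norm{\bX^\top F\bX-\bX_0^\top F\bX_0}_F\le C\theta\sqrt R,\qquad Z=\bX\bX_0^\top .
\]

Fix $\bX_0$ in each class. The entries of $Z$ outside the set in \eqref{eq:unclustered} have Frobenius norm at most $C\theta\sqrt R/\gamma$. The remaining entries lie in a Euclidean ball of radius $\sqrt R$ and dimension at most $\eps^2R^2/8$. Each class is therefore covered by $(3/\theta)^{\eps^2R^2/8}$ Frobenius balls of radius $C\theta\sqrt R/\gamma$. By (C3), the probability that $\bX$ is exceptional is at most
\[
(C/\gamma)^{R^2}\,\theta^{\,k^2/2-3R-\eps^2R^2/8}\le(C/\gamma)^{R^2}\,\theta^{\,\eps^2R^2/4}.
\]
For sufficiently small $\theta=\theta(\eps,\gamma)$, this is at most $e^{-R^2}$.
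\end{proof}

Part (i) concerns an infimum. In the approximating DFDs, $m$ frame vectors tend to zero while their quasi-singular values tend to infinity. In Theorem~\ref{thm:construct}, by contrast, all quasi-singular values lie between $\sigma_R$ and $\sqrt{1+p^2}\,\sigma_1$.

\section{Conclusion}

Up to a logarithm of the inverse spectral gap, and in the Frobenius norm, a tight DFD with $m$ additional vectors has the same freedom as an SVD whose singular vectors may be rotated in blocks of size $m$. This gives an explicit choice of quasi-singular values and an exact construction for every operator. For distinct singular values and isotropic data, the largest compression gain is determined up to a factor $\log R$. For the $\ell^1$ objective, the necessary redundancy depends on how the data relate to the singular vectors. Any fixed redundancy above one suffices, up to logarithms, in the deconvolution model. A random basis requires redundancy two when the singular values are unclustered.

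Several questions remain open. We have not determined the logarithmic factor in Theorem~\ref{thm:deconv}, or the corresponding $\ell^1$ law for the Radon transform. We also do not know whether Theorem~\ref{thm:two}(ii) holds for all distinct singular values with a constant independent of the spectrum.

\end{document}
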